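# On the Resonances of Explicit Generators in Non-smooth Output Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A time-invariant exosystem of dimension $\nu$ forbids exactly $\nu$ locations for the zeros of a plant, namely its eigenvalues. We ask what replaces these eigenvalues in the quasi-regulator equations, where the generator is non-smooth and non-periodic. We call the forbidden locations resonances, and study them for generators whose transition matrices have uniformly bounded norm and variation on unit intervals. We prove that the real parts of the resonances form exactly the Sacker–Sell spectrum, and that there are at least $\nu$ resonances counted with multiplicity. There are infinitely many unless some limit of the generator is an exponential polynomial. As a by-product, the exponential dichotomy of a linear system with bounded coefficients can be tested with pure sinusoids, without periodicity and without uniformity in the frequency.

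## 1. Introduction

In linear time-invariant (LTI) output regulation, the regulator equations are solvable for all data exactly when no zero of the plant is an eigenvalue of the exosystem (Francis, 1977). The exosystem thus determines a finite, non-empty set that the zeros must avoid.

Niu, Astolfi and Scarciotti (2025) replace the exosystem by an explicit generator $\omega(t)=\Lambda(t)\omega_0$, which may jump and need not be periodic. In Niu et al. (2026) they characterize the solvability of the resulting quasi-regulator equations, for relative degree at most one, by a non-smooth non-resonance condition. This condition asks that an integral involving both plant and generator be bounded, and they verify it for minimum-phase plants. The generator has no eigenvalues, however, so it is not apparent which zeros it forbids, or whether it forbids any.

This paper studies the forbidden zeros, which we call *resonances*. We assume that the transition matrices have uniformly bounded norm and variation on unit intervals, and prove the following.

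- A vertical line contains a resonance if and only if its abscissa lies in the Sacker–Sell spectrum of the generator (Theorem 1).
- Over a spectral interval of dimension $d$ there are at least $d$ resonances, counted with multiplicity (Theorem 2).
- Every non-zero output of the generator resonates somewhere. It does so at infinitely many points unless one of its limits is an exponential polynomial (Theorem 3).

Examples show that the resonances can fill a strip, and that there may be none if the bound on the variation is dropped.

Theorem 1 also sharpens the criterion of Perron (1930), by which a system with bounded coefficients has an exponential dichotomy if every bounded input admits a bounded solution. We show that the inputs $e^{\mathrm i\xi t}b$ suffice. Tests of this kind are known for constant coefficients (Zada, 2008) and periodic ones (Buşe and Zada, 2009; Lassoued, 2013). In particular, Arshad, Buşe and Saierli (2011) use these inputs to test the stability of periodic systems, with a bound uniform in $\xi$. For almost periodic systems, Buşe and Lupulescu (2003) use a whole function space of inputs, and Liang (2026) studies which sinusoids give bounded but not almost periodic solutions. We know of no earlier sinusoidal test for arbitrary bounded coefficients, and of no counterpart of Theorems 2 and 3.

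The proofs use several classical ideas. Limit equations and minimal sets are used as in Sacker and Sell (1978). The measure in Lemma 2 is a weighted form of the spectral measure of Wiener (1930). That lemma adapts the fact that the ranges of $T-\lambda$, $\lambda\in\mathbb C$, intersect trivially for a normal operator $T$ (Putnam, 1971). Divisible subspaces, used in Lemma 3, come from local spectral theory (Laursen and Neumann, 2000).

Section 2 defines the resonances and relates them to regulation. Section 3 locates them, Section 4 counts them, and Section 5 concludes.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced norm, $\|\cdot\|_2$ for the norm of $L^2(\mathbb R)$, and $\partial=d/dt$. A matrix function $Z$ is *$\Lambda$-bounded* if $Z\Lambda^{-1}$ is bounded. An *exponential polynomial with exponents in $F$* is a finite sum of terms $c\,t^je^{\lambda t}$, with $\lambda\in F$ and $c$ a constant matrix. Equations with discontinuous data hold almost everywhere, and their solutions are locally absolutely continuous.

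## 2. Preliminaries and Resonances of a Generator

Consider the real single-input single-output plant
$$
\dot x=Ax+Bu+P\omega,\qquad e=Cx+Du+Q\omega, \tag{1}
$$
driven by $\omega(t)=\Lambda(t)\omega_0$, $t\ge0$. The $\nu\times\nu$ matrix $\Lambda$ is measurable and invertible, and $\Lambda^{\pm1}$ are locally bounded. It may be complex in statements that involve no plant. The first assumption is that of Niu et al. (2026). We need it only for conclusions about regulators.

**Assumption 1.** $\Lambda$ is piecewise continuous and $\sup_{t\ge\tau\ge0}\|\Lambda(\tau)\Lambda(t)^{-1}\|<\infty$.

**Assumption 2.** There is $\kappa\ge1$ such that, for each integer $k\ge0$, we have $\|\Lambda(t)\Lambda(\tau)^{-1}\|\le\kappa$ for $t,\tau\in[k,k+1]$, and the total variation of $\Lambda(\cdot)\Lambda(k)^{-1}$ on $[k,k+1]$ is at most $\kappa$.

Assumption 2 holds for the transition matrix of a hybrid exosystem
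$$
\dot\omega=S(t)\omega\quad(t\ne t_k),\qquad \omega(t_k)=J_k\,\omega(t_k^-), \tag{2}
$$
if $S$, $J_k$ and $J_k^{-1}$ are bounded and $\inf_k(t_{k+1}-t_k)>0$. It also holds if the differentiability assumption of Niu et al. (2026) is imposed for every $Q$.

The quasi-regulator equations ask for a $\Lambda$-bounded $\Psi$ and a bounded piecewise continuous $\Delta$ with
$$
\dot\Psi=A\Psi+(B\Delta+P)\Lambda,\qquad 0=C\Psi+(D\Delta+Q)\Lambda. \tag{3}
$$
Let $A_z$ be the matrix of the zero dynamics. After undoing a vectorization, the non-resonance condition of Niu et al. (2026, Definition 1) reads as follows.

**(NR)** For every constant matrix $H$, the equation $\dot\Theta=A_z\Theta+H\Lambda$ has a $\Lambda$-bounded solution.

Replacing $A_z$ by a Jordan block gives a notion that depends on the generator alone.

**Definition 1 (Resonances).** For $\lambda\in\mathbb C$ and $j\ge1$, let $\mathcal N_j(\lambda)$ be the space of rows $p\in\mathbb C^{1\times\nu}$ for which
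$$
\dot Z_1=\lambda Z_1+p\Lambda,\qquad \dot Z_l=\lambda Z_l+Z_{l-1}\quad(2\le l\le j) \tag{4}
$$
has a $\Lambda$-bounded solution. Put
$$
\mathcal N(\lambda)=\bigcap_{j\ge1}\mathcal N_j(\lambda),\qquad m(\lambda)=\nu-\dim\mathcal N(\lambda).
$$
The row $p$ *resonates at* $\lambda$ if $p\notin\mathcal N(\lambda)$. If $m(\lambda)>0$, then $\lambda$ is a *resonance of multiplicity* $m(\lambda)$. It is a *first-order* resonance if $\mathcal N_1(\lambda)\neq\mathbb C^{1\times\nu}$. The *relaxed* versions of these notions allow $p$ in (4) to be replaced by $p+\varepsilon(t)$, for some locally bounded measurable $\varepsilon$ that tends to zero.

Relaxation enlarges $\mathcal N_j(\lambda)$, so every relaxed resonance is a resonance.

If $\Lambda(t)=e^{St}$, then in both senses $\mathcal N_j(\lambda)$ is the row space of $(S-\lambda I)^j$. For one inclusion take $Z_l\Lambda^{-1}$ constant. For the other, average over time the equations satisfied by $Z_l\Lambda^{-1}$. Thus $m(\lambda)$ is then the algebraic multiplicity of $\lambda$ as an eigenvalue of $S$.

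In general, (NR) fails if an eigenvalue of $A_z$ is a first-order resonance, as one sees by multiplying by a left eigenvector. A relaxed resonance obstructs regulation itself. To state this, consider finite-dimensional linear regulators, possibly dynamic and time-varying, that produce $u$ from $x$ and $\omega$. Call one *admissible* if its coefficients are bounded, the unforced closed loop is uniformly exponentially stable, and $e\to0$ for all initial conditions.

**Proposition 1.** Suppose Assumption 1 holds and $P=0$. Let $\lambda$, with $\operatorname{Re}\lambda\ge0$, be a root of multiplicity at least $j$ of $\det\begin{bmatrix}A-sI&B\\C&D\end{bmatrix}$. If an admissible regulator exists, then $Q\in\mathcal N_j(\lambda)$ in the relaxed sense.

*Proof.* Start the plant and regulator at zero, and write $x=\Psi\omega_0$ and $e=\Upsilon\omega_0$. By exponential stability and Assumption 1, $\Psi$ is $\Lambda$-bounded. Since $\Lambda^{-1}$ is bounded, $\Upsilon\Lambda^{-1}\to0$.

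No regulator affects an uncontrollable mode, so $(A,B)$ is stabilizable. Choose $K$ with $A_K=A+BK$ Hurwitz, and put $C_K=C+DK$. The determinant in the statement equals
$$
\det(A_K-sI)\,\bigl(D-C_K(A_K-sI)^{-1}B\bigr).
$$
Hence the rows $c_l=C_K(A_K-\lambda I)^{-l}$ satisfy $c_1B=D$ and $c_lB=0$ for $2\le l\le j$. Differentiation now shows that $Z_l=-c_l\Psi$ solves (4) with $p$ replaced by $Q-\Upsilon\Lambda^{-1}$. ∎

**Problem 1.** Under Assumption 2, determine whether the generator has resonances, on which vertical lines they lie, and how many there must be.

## 3. Location of the Resonances

The generator has an *exponential dichotomy at rate* $\alpha\in\mathbb R$ if there are a projector $E$ and constants $M,\beta>0$ such that
$$
\begin{aligned}
\|\Lambda(t)E\Lambda(\tau)^{-1}\|&\le Me^{(\alpha-\beta)(t-\tau)},&& t\ge\tau\ge0,\\
\|\Lambda(t)(I-E)\Lambda(\tau)^{-1}\|&\le Me^{(\alpha+\beta)(t-\tau)},&& \tau\ge t\ge0.
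\end{aligned}\tag{5}
$$
The Sacker–Sell spectrum $\Sigma$ is the set of $\alpha$ for which this fails. Assumption 1 gives $\Sigma\subset[0,\infty)$. The following standard Green's function argument therefore includes the minimum-phase case. It does not use Assumption 2.

**Proposition 2.** If $\operatorname{Re}\lambda\notin\Sigma$, then $m(\lambda)=0$. If no eigenvalue of $A_z$ has its real part in $\Sigma$, then (NR) holds.

*Proof.* Take $E$ as in (5) with $\alpha=\operatorname{Re}\lambda$. For a $\Lambda$-bounded row $f$, the row
$$
Z(t)=\int_0^te^{\lambda(t-\tau)}f(\tau)(I-E)\,d\tau-\int_t^\infty e^{\lambda(t-\tau)}f(\tau)E\,d\tau
$$
is $\Lambda$-bounded and solves $\dot Z=\lambda Z+f$. Repeated use of this formula solves (4). It also solves the equation in (NR), row by row, once $A_z$ has been triangularized. ∎

For the converse we use two known facts about linear differential equations with bounded continuous coefficients on $[0,\infty)$.

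**(F1)** If, for some $T>0$, every solution satisfies $|y(t)|\le\frac12\sup_{|\tau-t|\le T}|y(\tau)|$ for all $t\ge T$, then there is an exponential dichotomy at rate $0$ (Coppel, 1978, Lecture 2).

**(F2)** The spectrum is a union of disjoint intervals $[a_1,b_1]<\dots<[a_\iota,b_\iota]$. There is a filtration $\{0\}=\mathcal W_0\subsetneq\dots\subsetneq\mathcal W_\iota=\mathbb C^\nu$ whose members are the ranges of $E$ on the successive components of $\mathbb R\setminus\Sigma$ (Sacker and Sell, 1978; for the half-line, see Doan, Palmer and Rasmussen, 2017, Theorem 4). Any complement of the range may serve as $\ker E$ (Coppel, 1978, Lecture 2).

We call $d_l=\dim\mathcal W_l-\dim\mathcal W_{l-1}$ the *dimension* of $[a_l,b_l]$.

Under Assumption 2, $\Lambda$ can be compared with such an equation. Polar decomposition gives $\Lambda(k+1)\Lambda(k)^{-1}=e^{U_k}e^{H_k}$, with $U_k$ and $H_k$ uniformly bounded. On $[k,k+1]$ put
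$$
\hat\Lambda(t)=e^{\chi(t-k)U_k}e^{\chi(t-k)H_k}\Lambda(k),\qquad \chi(h)=3h^2-2h^3.
$$
Then $\hat\Lambda$ is a fundamental matrix of an equation with bounded continuous coefficients. Since $(\hat\Lambda\Lambda^{-1})^{\pm1}$ are bounded, $\hat\Lambda$ and $\Lambda$ have the same dichotomies.

A *limit generator* is a pointwise limit on $\mathbb R$ of the form
$$
L(t)=\lim_{n\to\infty}\Lambda(k_n+t)\Lambda(k_n)^{-1}, \tag{6}
$$
with integers $k_n\to\infty$. By Helly's selection theorem, every sequence of integers tending to infinity has a subsequence along which this limit exists. The limit satisfies $L(0)=I$ and the bounds of Assumption 2 for all $k\in\mathbb Z$. In particular,
$$
\|L(t)L(\tau)^{-1}\|\le\kappa^{|t-\tau|+2}. \tag{7}
$$

**Lemma 1.** Suppose Assumption 2 holds, $L$ is a limit generator, and $p\in\mathcal N_j(\lambda)$ in the relaxed sense. Then (4), with $L$ in place of $\Lambda$ and no error term, has an $L$-bounded solution on $\mathbb R$.

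*Proof.* Take a $\Lambda$-bounded solution of the relaxed equations. The functions $Z_l(k_n+\cdot)\Lambda(k_n)^{-1}$ are uniformly bounded and uniformly Lipschitz on each compact interval, so a subsequence converges locally uniformly. By dominated convergence, the limits satisfy the integrated equations without the error term. The inequalities $|Z_l(t)v|\le M|\Lambda(t)v|$, $v\in\mathbb C^\nu$, pass to the limit. ∎

For continuous functions on $\mathbb R$, write $z\preceq w$ if there are $M,T>0$ such that
$$
|z(t)|^2\le M\int_{t-T}^{t+T}|w(\tau)|^2\,d\tau\qquad\text{for all }t\in\mathbb R .
$$
The next lemma produces a resonance from a single signal. The constants in $z\preceq w$ may depend on $\lambda$ in any way.

**Lemma 2.** Let $w:\mathbb R\to\mathbb C^\ell$ be smooth and not identically zero, with $e^{-\alpha t}w(t)$ bounded for some $\alpha\in\mathbb R$. Suppose that $\partial^jw\preceq w$ for all $j\ge0$, and that $w\preceq q(\partial)w$ for a polynomial $q$. Then there is $\lambda$, with $\operatorname{Re}\lambda=\alpha$ and $q(\lambda)\ne0$, such that no solution of $\dot z=\lambda z+w$ satisfies $z\preceq w$.

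*Proof.* The relation $\preceq$ is preserved when both sides are multiplied by $e^{-\alpha t}$. Replacing $w$ by $e^{-\alpha t}w$ and $q(s)$ by $q(s+\alpha)$, we may assume $\alpha=0$.

For $0<\epsilon\le1$ put $\rho(t)=1/\cosh(\epsilon t)$, and write $f_\epsilon=\rho f/\|\rho w\|_2$ for any function $f$. Since $\rho(t)\le e^{|t-\tau|}\rho(\tau)$, Fubini's theorem gives
$$
f\preceq g\quad\Longrightarrow\quad\|f_\epsilon\|_2\le c\,\|g_\epsilon\|_2, \tag{8}
$$
with $c$ independent of $\epsilon$. Moreover $|\partial^j\rho|\le c_j\epsilon\rho$ for $j\ge1$. By the Leibniz rule and (8), every polynomial $\pi$ therefore satisfies
$$
\|\pi(\partial)w_\epsilon-(\pi(\partial)w)_\epsilon\|_2=O(\epsilon). \tag{9}
$$

Let $\mu_\epsilon$ be the probability measure with density $|\hat w_\epsilon|^2$, where the hat denotes the unitary Fourier transform. By (8) and (9), each moment of $\mu_\epsilon$ is bounded independently of $\epsilon$. Along some sequence $\epsilon\to0$, the measures thus converge weakly, with all their moments, to a probability measure $\mu$. Applying (8) to $w\preceq q(\partial)w$ and using (9) gives
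$$
\int|q(\mathrm i\xi)|^2\,d\mu(\xi)>0. \tag{10}
$$

Now suppose that $\dot z=\mathrm i\xi z+w$ and $z\preceq w$. Then
$$
w_\epsilon=(\partial-\mathrm i\xi)z_\epsilon-(\dot\rho/\rho)z_\epsilon,\qquad\|z_\epsilon\|_2\le c .
$$
Plancherel's theorem gives $\mu_\epsilon((\xi-\delta,\xi+\delta))\le c^2(\delta+\epsilon)^2$. Hence $\xi$ belongs, for some integer $n$, to
$$
\Xi_n=\{\xi:\ \mu((\xi-\delta,\xi+\delta))\le n\delta^2\text{ for all }\delta>0\}.
$$
Divide a unit interval into $N$ equal pieces. Each piece that meets $\Xi_n$ has measure at most $4n/N^2$, so these pieces have total measure at most $4n/N$. Letting $N\to\infty$ shows that $\Xi_n$ is $\mu$-null. By (10), some $\xi\notin\bigcup_n\Xi_n$ has $q(\mathrm i\xi)\ne0$. Take $\lambda=\mathrm i\xi$. ∎

**Theorem 1.** Suppose Assumption 2 holds, and let $\alpha\in\mathbb R$. The following are equivalent, in both the ordinary and the relaxed sense.

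1. $\alpha\in\Sigma$.
2. The line $\operatorname{Re}\lambda=\alpha$ contains a resonance.
3. The line $\operatorname{Re}\lambda=\alpha$ contains a first-order resonance.

*Proof.* Clearly 3 implies 2, and 2 implies 1 by Proposition 2. It remains to find a relaxed first-order resonance on the line when $\alpha\in\Sigma$.

By (F1), for every $n$ there are $t_n\ge n$ and $y_n(t)=e^{-\alpha t}\hat\Lambda(t)v_n$ such that
$$
\sup_{|t-t_n|\le n}|y_n(t)|<2|y_n(t_n)|.
$$
Put $k_n=\lfloor t_n\rfloor$ and normalize so that $|\Lambda(k_n)v_n|=1$. Along a subsequence, (6) holds and $\Lambda(k_n)v_n\to v$. Then $f=Lv$ satisfies $|f(0)|=1$, and $e^{-\alpha t}f(t)$ is bounded on $\mathbb R$.

Let $\delta=1/(4\kappa^2)$. Choose a smooth $\phi\ge0$ of integral one, supported in $[0,\delta]$, and put $w(t)=\int\phi(h)f(t+h)\,dh$. On $[k,k+1]$ we have $|f|\ge|f(k)|/\kappa$, and the variation of $f$ is at most $\kappa|f(k)|$. It follows that
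$$
\int_k^{k+1/2}|w|\ \ge\ \int_k^{k+1/2}|f|-\delta\kappa|f(k)|\ \ge\ \frac{|f(k)|}{4\kappa}.
$$
So $w\not\equiv0$, and every continuous function bounded by a multiple of $|f(\lfloor t\rfloor)|$ is $\preceq w$. By (7), this applies to each $\partial^jw$. Since $e^{-\alpha t}w$ is bounded, Lemma 2 with $q=1$ provides a point $\lambda$ on the line.

Suppose $\lambda$ is not a relaxed first-order resonance. Lemma 1, applied to the rows of $I$, gives an $L$-bounded matrix $Z$ with $\dot Z=\lambda Z+L$. Then $z(t)=\int\phi(h)Z(t+h)v\,dh$ solves $\dot z=\lambda z+w$ and satisfies $z\preceq w$. This contradicts the choice of $\lambda$. ∎

Thus Proposition 2 is the best sufficient condition for (NR) that involves only the real parts of the zeros. Applied to an adjoint equation, Theorem 1 gives the sinusoidal form of Perron's criterion.

**Corollary 1.** Let $S:[0,\infty)\to\mathbb C^{\nu\times\nu}$ be measurable with $\sup_k\int_k^{k+1}\|S\|<\infty$, and consider
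$$
\dot y=S(t)y+e^{\mathrm i\xi t}b. \tag{11}
$$

1. The system $\dot y=S(t)y$ has an exponential dichotomy at rate $0$ if and only if (11) has a bounded solution for each $\xi\in\mathbb R$ and $b\in\mathbb C^\nu$.
2. It is uniformly exponentially stable if and only if the solution of (11) with $y(0)=0$ is bounded for each $\xi$ and $b$.

*Proof.* Let $\dot\Lambda=-S^\top\Lambda$ and $\Lambda(0)=I$. Gronwall's inequality gives Assumption 2. The function $y$ solves (11) exactly when $Z=e^{-\mathrm i\xi t}y^\top\Lambda$ solves $\dot Z=-\mathrm i\xi Z+b^\top\Lambda$. It is bounded exactly when $Z$ is $\Lambda$-bounded. By Theorem 1, the solvability condition in part 1 is therefore equivalent to $0\notin\Sigma$. Since $\Lambda^{-\top}$ is a fundamental matrix of $\dot y=Sy$, transposing (5) proves part 1.

In part 2, necessity is clear. For sufficiency, part 1 gives (5) with $\alpha=0$. Multiply the identity $y(t)^\top\Lambda(t)=\int_0^te^{\mathrm i\xi\tau}b^\top\Lambda(\tau)\,d\tau$ on the right by $E$, and let $t\to\infty$. This shows that the integrable function $\Lambda E$ has zero Fourier transform. Hence $E=0$, and the transpose of (5) is uniform exponential stability. ∎

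**Remark 1 (A strip of resonances).** Let $\Lambda(t)=\exp\int_0^tS$, where $S(t)=1$ if $\lfloor\sqrt t\rfloor$ is even and $S(t)=0$ otherwise. Assumptions 1 and 2 hold, and $L(t)=\min\{e^t,1\}$ is a limit generator. For $0<\operatorname{Re}\lambda<1$, an $L$-bounded solution of $\dot Z=\lambda Z+L$ would have $e^{-\lambda t}Z(t)\to0$ as $t\to\pm\infty$. This is impossible, because
$$
\int_{\mathbb R}e^{-\lambda t}L(t)\,dt=\frac1{\lambda(1-\lambda)}\ne0 .
$$
By Lemma 1, every point of this strip is a relaxed first-order resonance. Unlike the LTI condition, (NR) can therefore fail on an open set of plants.

**Remark 2 (The bound on the variation is needed).** Let $\sigma(t)=(-1)^{\lfloor t\rfloor}$ and $\Lambda(t)=\sigma(t^2)$. Assumption 1 and the norm bound in Assumption 2 hold, and $\Sigma=\{0\}$. Nevertheless there is no resonance.

To see this, put $\sigma_0=\sigma$ and let $\sigma_{n+1}$ be the periodic primitive of $\sigma_n$ with mean zero. On $[1,\infty)$, the functions $f_{l,n}(t)=t^{-l}\sigma_n(t^2)$, $l,n\ge0$, satisfy
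$$
2f_{l,n}=(\partial-\mathrm i\xi)f_{l+1,n+1}+\mathrm i\xi f_{l+1,n+1}+(l+1)f_{l+2,n+1}.
$$
Let $\mathcal A_N$ consist of their linear combinations plus measurable remainders $h=O(t^{-N})$. Iterate the identity until the remaining terms are $O(t^{-N})$, and integrate the remainder by $-\int_t^\infty e^{\mathrm i\xi(t-\tau)}h(\tau)\,d\tau$. This gives $\mathcal A_N\subset(\partial-\mathrm i\xi)\mathcal A_{N-1}$ for $N\ge2$. Since $\Lambda\in\mathcal A_{j+1}$, system (4) has a bounded solution for every $j$ and every $\lambda=\mathrm i\xi$. Proposition 2 covers all other $\lambda$.

## 4. Number of the Resonances

The proof of Theorem 1 uses the whole vector $\omega$. To count resonances we must work with an output $R\omega$, which may be much smaller than $\omega$. A $\Lambda$-bounded solution of (4) then need not be dominated by that output, as a Jordan block already shows. The next lemma recovers the domination by passing to an iterated primitive of maximal rank.

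Fix $a\le b$ and a finite set $F\subset\mathbb C$. Put
$$
q(s)=\prod_{\lambda\in F}(s-\lambda),\qquad
\mathcal S=\{\lambda\notin F:\ a\le\operatorname{Re}\lambda\le b\},\qquad
\gamma_\epsilon(h)=\max\{ah,bh\}+\epsilon|h|,
$$
with $q=1$ if $F=\emptyset$. Let $G(k)$, $k\in\mathbb Z$, be invertible $d\times d$ matrices with $G(0)=I$. Assume that for each $\epsilon>0$ there is $M_\epsilon$ such that
$$
\|G(k)G(l)^{-1}\|\le M_\epsilon e^{\gamma_\epsilon(k-l)},\qquad k,l\in\mathbb Z. \tag{12}
$$
Let $\mathcal Y$ be the space of smooth $Y:\mathbb R\to\mathbb C^{\ell\times d}$ such that $\partial^jY(t)\,G(\lfloor t\rfloor)^{-1}$ is bounded for every $j\ge0$. Define
$$
\mathcal D=\bigcap_{\lambda\in\mathcal S}\ \bigcap_{j\ge1}(\partial-\lambda)^j\mathcal Y .
$$
Both spaces are invariant under $\partial$. The *hull* $\mathcal H(Y)$ is the closure of the set of shifts
$$
\theta^k(G,Y)=\bigl(G(k+\cdot)G(k)^{-1},\ Y(k+\cdot)G(k)^{-1}\bigr),\qquad k\in\mathbb Z .
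$$
Convergence is pointwise in the first entry, and locally uniform with all derivatives in the second. The hull is compact and metrizable, $\theta$ is a homeomorphism of it, and its points obey the same bounds as $(G,Y)$.

**Lemma 3.** For every $Y\in\mathcal D$ there are $(G_1,Y_1)\in\mathcal H(Y)$ and $j\ge1$ such that $q(\partial)^jY_1=0$.

*Proof.* *Step 1: division within $\mathcal D$.* Let $Y\in\mathcal D$ and $\lambda\in\mathcal S$. We claim that $Y=(\partial-\lambda)X$ for some $X\in\mathcal D$. The sets
$$
\{X\in(\partial-\lambda)^j\mathcal Y:\ (\partial-\lambda)X=Y\},\qquad j\ge1,
$$
are non-empty, decreasing, finite-dimensional affine spaces. They therefore have a common element $X$. For $\lambda'\in\mathcal S\setminus\{\lambda\}$, choose polynomials with $1=\pi_1(s)(s-\lambda)+\pi_2(s)(s-\lambda')^j$. Then
$$
X=\pi_1(\partial)Y+(\partial-\lambda')^j\pi_2(\partial)X\in(\partial-\lambda')^j\mathcal Y .
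$$
Hence $X\in\mathcal D$.

*Step 2: domination on minimal sets.* A minimal set is a non-empty compact invariant set with no proper subset of that kind. Every non-empty compact invariant set contains one. For a polynomial $\pi$, the map $(G_1,Y_1)\mapsto(G_1,\pi(\partial)Y_1)$ is a continuous surjection $\mathcal H(Y)\to\mathcal H(\pi(\partial)Y)$ that commutes with $\theta$. So it maps minimal sets onto minimal sets, and every minimal set of the target is such an image.

Put $\ker Y_1=\{v:Y_1(t)v=0\text{ for all }t\}$ and $\operatorname{rk}Y_1=d-\dim\ker Y_1$. The rank is lower semicontinuous and $\theta$-invariant. It therefore has a constant value $r$ on a minimal set $\mathcal M$.

Suppose $r>0$. The $r$-th largest eigenvalue of $\int_{-T}^TY_1^*Y_1$ is continuous on $\mathcal M$ and non-decreasing in $T$. At each point it is positive for large $T$. By compactness, there are $T,c>0$ for which it is at least $c$ on all of $\mathcal M$. The kernel of this Gramian is then $\ker Y_1$. Given $(G_1,Y_1)\in\mathcal M$ and $v\in\mathbb C^d$, put
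$$
N(k)=\operatorname{dist}\bigl(G_1(k)v,\ G_1(k)\ker Y_1\bigr).
$$
The eigenvalue bound at $\theta^k(G_1,Y_1)$ gives
$$
\int_{k-T}^{k+T}|Y_1v|^2\ge c\,N(k)^2. \tag{13}
$$
Let $X_1$ be continuous, with $X_1(t)G_1(\lfloor t\rfloor)^{-1}$ bounded and $\ker Y_1\subset\ker X_1$. Then, for some $M$,
$$
|X_1(t)v|\le MN(\lfloor t\rfloor),\qquad\text{and hence}\qquad X_1v\preceq Y_1v. \tag{14}
$$

*Step 3: a maximal choice.* To $Y\in\mathcal D$ and a minimal set $\mathcal M\subset\mathcal H(Y)$ assign the eventual value of the non-increasing sequence $\operatorname{rk}q(\partial)^jY_1$, where $(G_1,Y_1)\in\mathcal M$. It suffices to prove that this integer is always zero.

Suppose not, and choose $Y$ and $\mathcal M$ for which it takes its largest value $r>0$. Replace $Y$ by $q(\partial)^jY$ for large $j$, and $\mathcal M$ by its image. On $\mathcal M$ we then have $\operatorname{rk}Y_1=r$ and
$$
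\ker q(\partial)^jY_1=\ker Y_1\qquad\text{for all }j. \tag{15}
$$

Let $\lambda\in\mathcal S$, and take $X\in\mathcal D$ as in Step 1. Every $(G_1,Y_1)\in\mathcal M$ has a preimage $(G_1,X_1)$ in a minimal subset of $\mathcal H(X)$, so that $(\partial-\lambda)X_1=Y_1$. By (15), $\ker q(\partial)^jX_1\subset\ker Y_1$. By the maximality of $r$, equality holds for large $j$.

If $v\in\ker Y_1$, then $X_1(t)v=e^{\lambda t}X_1(0)v$. For large $j$ we obtain
$$
0=q(\partial)^jX_1v=q(\lambda)^jX_1v .
$$
Since $q(\lambda)\ne0$, this proves $\ker Y_1\subset\ker X_1$.

Apply (14) on $\mathcal M$, and also, using (15), on its image under $q(\partial)$. We find that every signal $w=Y_1v$, with $(G_1,Y_1)\in\mathcal M$ and $v\in\mathbb C^d$, has the following properties.

- (a) $\partial^jw\preceq w$ for all $j\ge0$, and $w\preceq q(\partial)w$.
- (b) For each $\lambda\in\mathcal S$, some solution of $\dot z=\lambda z+w$ satisfies $z\preceq w$.

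*Step 4: a signal with a single growth bound.* Fix $(G_1,Y_1)\in\mathcal M$ and $v\notin\ker Y_1$. Then $N(k)>0$, and (12) gives
$$
N(k)\le M_\epsilon e^{\gamma_\epsilon(k-l)}N(l). \tag{16}
$$
So $\log N(k)-k^2/n$ attains its maximum at some $k_n\in\mathbb Z$. With $\alpha_n=2k_n/n$, this means that
$$
N(k_n+k)\le N(k_n)\,e^{\alpha_nk+k^2/n},\qquad k\in\mathbb Z. \tag{17}
$$
Together, (16) and (17) yield
$$
0\le\log M_\epsilon+\gamma_\epsilon(-k)+\alpha_nk+k^2/n .
$$
The cases $k=\pm1$ show that $\alpha_n$ is bounded, so we may assume $\alpha_n\to\alpha$. Letting $n\to\infty$, then $k\to\pm\infty$, then $\epsilon\to0$ shows that $\alpha\in[a,b]$.

Let $v_n$ be the component of $G_1(k_n)v/N(k_n)$ orthogonal to $G_1(k_n)\ker Y_1$. It is a unit vector. Along a subsequence, $v_n\to v_\infty$ and $\theta^{k_n}(G_1,Y_1)\to(G_2,Y_2)\in\mathcal M$. Put
$$
w=Y_2v_\infty=\lim_{n\to\infty}Y_1(k_n+\cdot)\,v/N(k_n).
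$$
By (13), $w\not\equiv0$. By (14) with $X_1=Y_1$, and by (17), $e^{-\alpha t}w(t)$ is bounded. In view of (a), Lemma 2 applies to $w$. The point $\lambda$ it provides lies in $\mathcal S$, which contradicts (b). ∎

We now return to the generator. A subspace $W\subset\mathbb C^\nu$ has *growth rates in* $[a,b]$ if, for every $\epsilon>0$, there is $M_\epsilon$ such that
$$
|\Lambda(t)\omega_0|\le M_\epsilon e^{\gamma_\epsilon(t-\tau)}|\Lambda(\tau)\omega_0|,\qquad t,\tau\ge0,\quad\omega_0\in W. \tag{18}
$$

**Lemma 4.** Suppose Assumption 2 holds, and let $W$ have dimension $d\ge1$ and growth rates in $[a,b]$. Suppose that no row of $R\in\mathbb C^{\ell\times\nu}$ resonates, in the relaxed sense, at a point of $\mathcal S$. Then there are a limit generator $L_1$ and a $\nu\times d$ matrix $V_1$ of rank $d$ such that $RL_1V_1$ agrees almost everywhere with an exponential polynomial with exponents in $F$. If $F=\emptyset$, then $RL_1V_1=0$ almost everywhere.

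*Proof.* Choose $k_n$ so that (6) holds and so that matrices whose columns are orthonormal bases of $\Lambda(k_n)W$ converge, say to $V$. Put
$$
G(k)=\bigl(V^*L(k)^*L(k)V\bigr)^{1/2}.
$$
Then $G(0)=I$ and $|G(k)v|=|L(k)Vv|$. Passing to the limit in (18) gives (12).

Let $g(t)=e^{-t^2}$. By (7), the convolution $g*(ZV)$ belongs to $\mathcal Y$ for every measurable $L$-bounded $\ell\times\nu$ matrix $Z$. Convolving the solutions given by Lemma 1 shows that $Y=g*(RLV)$ belongs to $\mathcal D$. By Lemma 3, there are integers $l_n$ and $j$ such that
$$
Y(l_n+\cdot)G(l_n)^{-1}\to Y_1,\qquad q(\partial)^jY_1=0 .
$$

The matrices $L(l_n)VG(l_n)^{-1}$ have orthonormal columns. Along a subsequence they converge to some $V_1$, and $L(l_n+\cdot)L(l_n)^{-1}$ converges pointwise to some $L_1$. Dominated convergence gives $Y_1=g*(RL_1V_1)$.

Each $L(l_n+\cdot)L(l_n)^{-1}$ is a limit generator, and all these limits also hold in the metrizable space $L^1_{\rm loc}$. A diagonal argument and Helly's theorem thus show that $L_1$ agrees almost everywhere with a limit generator.

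Finally, convolution with $g$ is injective on exponentially bounded functions. Indeed, $e^{t^2}(g*f)(t)$ is the two-sided Laplace transform of $gf$ evaluated at $-2t$. The convolution maps the finite-dimensional space $\ker q(\partial)^j$ into itself, and hence onto itself. Therefore $RL_1V_1$ agrees almost everywhere with an element of that space. ∎

**Theorem 2.** Suppose Assumption 2 holds. For every spectral interval $[a_l,b_l]$, of dimension $d_l$,
$$
\sum_{a_l\le\operatorname{Re}\lambda\le b_l}m(\lambda)\ \ge\ d_l .
$$
In particular, the generator has at least $\nu$ resonances, counted with multiplicity. This holds in both the ordinary and the relaxed sense.

*Proof.* It suffices to treat the relaxed multiplicities, which are no larger than the ordinary ones. Let $W$ be a complement of $\mathcal W_{l-1}$ in $\mathcal W_l$. By (F2), for small $\epsilon>0$, $W$ lies in the range of $E$ at rate $b_l+\epsilon$, and can be included in the kernel of $E$ at rate $a_l-\epsilon$. Hence $W$ has growth rates in $[a_l,b_l]$.

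Let the rows of $R$ span the intersection of the spaces $\mathcal N(\lambda)$ over the strip $a_l\le\operatorname{Re}\lambda\le b_l$. Lemma 4 with $F=\emptyset$ gives $RL_1(t)V_1=0$ for some $t$. Since $L_1(t)V_1$ has rank $d_l$, the intersection has codimension at least $d_l$. Its codimension is at most the sum of the codimensions $m(\lambda)$. ∎

Every LTI generator attains equality in Theorem 2. The next result shows that the count can be finite only if some limit of the generator consists of LTI signals.

**Theorem 3.** Suppose Assumption 2 holds. Let $R\in\mathbb C^{\ell\times\nu}$ be non-zero, and let $F$ be the set of points at which some row of $R$ resonates, in either sense. Then $F\ne\emptyset$. If $F$ is finite, there is a limit generator $L$ such that $RL$ agrees almost everywhere with an exponential polynomial with exponents in $F$.

*Proof.* Suppose $F$ is finite, possibly empty. The space $W=\mathbb C^\nu$ has growth rates in $[-\log\kappa,\log\kappa]$. Lemma 4 applies with $V_1$ invertible, which proves the second claim. If $F$ were empty, then $RL_1(t)=0$ for some $t$, and hence $R=0$. ∎

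Two consequences follow. The first says that no output of the generator can be tracked by all stable plants, even when a feedforward path is present.

**Corollary 2.** Suppose Assumptions 1 and 2 hold. For every real row $Q\ne0$ there is a plant (1), with $A$ Hurwitz, $(A,B,C)$ minimal, $D=1$ and $P=0$, that has no admissible regulator. For this plant, equations (3) have no solution.

*Proof.* By Theorem 3, there are $\lambda$ and $j$ with $Q\notin\mathcal N_j(\lambda)$ in the relaxed sense. By Proposition 2, $\operatorname{Re}\lambda\in\Sigma\subset[0,\infty)$. Take a minimal realization of
$$
\frac{(s-\lambda)^j(s-\bar\lambda)^j}{(s+1)^{2j}}
$$
and apply Proposition 1. A solution of (3) would give the admissible regulator $u=\Delta\omega$. ∎

**Corollary 3.** Let $\Lambda$ be the transition matrix of (2), with $S$, $J_k$ and $J_k^{-1}$ bounded. Suppose that $\inf_k\|J_k-I\|>0$ and that $0<\tau_1\le t_{k+1}-t_k\le\tau_2$ for all $k\ge1$. Then the generator has infinitely many resonances, even in the relaxed sense.

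*Proof.* For large $n$, the $n$-th term in (6) jumps at some $h_n\in[0,\tau_2]$, by an amount bounded away from zero. It is Lipschitz on $(h_n-\tau_1,h_n)$ and on $(h_n,h_n+\tau_1)$, uniformly in $n$. Every limit generator therefore has distinct one-sided limits at some point, and cannot agree almost everywhere with a continuous function. Apply Theorem 3 with $R=I$. ∎

**Remark 3 (Repeated zeros are needed).** With $\sigma$ as in Remark 2, let
$$
\Lambda(t)=e^t\begin{bmatrix}1&t\\0&\sigma(t)\end{bmatrix}.
$$
Assumptions 1 and 2 hold, $\Sigma=\{1\}$, and Corollary 3 gives infinitely many resonances. However, only $\lambda=1$ is of first order. Indeed, let $\lambda=1+\mathrm i\xi$ with $\xi\neq0$. Summing a geometric series gives $\int_0^te^{-\mathrm i\xi\tau}\sigma(\tau)\,d\tau=ct+O(1)$ for some $c$. The rows
$$
-e^t\left(\frac{[\,1\ \ t\,]}{\mathrm i\xi}+\frac{[\,0\ \ 1\,]}{(\mathrm i\xi)^2}\right)
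\qquad\text{and}\qquad
e^{\lambda t}\Bigl[\,c\quad\int_0^te^{-\mathrm i\xi\tau}\sigma(\tau)\,d\tau\,\Bigr]
$$
are $\Lambda$-bounded. They solve the first equation in (4) for $p=[\,1\ \ 0\,]$ and $p=[\,0\ \ 1\,]$, respectively. Thus Corollary 3 would be false if only first-order resonances were counted.

## 5. Conclusion

Under Assumption 2, the resonances of an explicit generator play the role of the eigenvalues of an LTI exosystem. Their real parts form the Sacker–Sell spectrum, and their total multiplicity is at least the dimension of the generator. Unlike eigenvalues, they can fill a strip, and the persistent jumps of Corollary 3 force infinitely many of them. Under Assumption 1 as well, the relaxed resonances obstruct every admissible regulator. We have not characterized which sets of imaginary parts can occur over a given point of the spectrum.
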